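\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Nominal Full-State Tracking for the Feedback Linearized MPC of Input-Constrained Cars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the tracking theorem for the dual-mode feedback linearized predictive controller of Tiriolo and Lucia. The car is viewed as two rods towed one behind the other, so that one scalar estimate, used twice, replaces the theory of zero dynamics. As in the original proof, the closed loop is the nominal tracking error model. The terminal gain must make the terminal disc robustly invariant, a condition whose printed form we correct. From every feasible initial state we obtain recursive feasibility, admissible inputs at every sample, and a bounded full-state error, with angles taken modulo $2\pi$. The error is also Lyapunov stable if the reference speed is bounded away from zero and the sampling time obeys an explicit bound. Counterexamples show that the correction is needed and that, in discrete time, neither of the last two conditions can be dropped.
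\end{abstract}

\section{INTRODUCTION}
A car that follows a planned trajectory has to do so with limited speed and limited steering rate. Model Predictive Control (MPC) handles such limits by design \cite{mayne}, but the kinematics of a car make the online problem nonconvex. Input-output Feedback Linearization (FL) offers a way out, since a point placed ahead of the front wheels moves as a pair of integrators \cite{deluca}. In exchange, the input constraints become state dependent, and the heading and steering angles become internal dynamics that the controller does not regulate.

Building on \cite{tl22}, Tiriolo and Lucia \cite{tl} designed a dual-mode MPC for these integrators. Their Theorem~1 asserts that it achieves constrained, stable full-state tracking from every feasible initial condition. Its proof, the only one we know of, has three supports. A disc of admissible inputs is found by computing the vertices, sides and altitudes of a moving parallelogram. The invariance of the terminal region is taken from \cite{kg}. The passage from the integrators to the full state, which is the nonlinear core of the result, is taken from three theorems of Wang and Xu \cite{wx} on tracking-error zero dynamics.

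The geometry of a towed segment suggests a more direct route. Foote, Levi and Tabachnikov \cite{flt} review this classical subject, including the contraction of a segment that is pulled forward and the trapping of its angle in a strip. Encoding the steering angle by one more segment is customary for vehicles with trailers, see, e.g., \cite{graf}. Closest to our argument, Ferrin, Droge and Christensen \cite{ferrin} regard a unicycle as a trailer pulled by its look-ahead point, and study its heading by LaSalle's principle on the set where the output error vanishes. Here, instead, we bound the velocity error that a segment passes from its front end to its rear end. Such a bound can be chained, and it does not need the output error to converge.

\subsection{Paper's Contribution and Organization}
The controller is that of \cite{tl}. Our contribution is its analysis:
\begin{itemize}
\item the appeal to \cite{wx} is replaced by Taylor's formula for one scalar equation, in continuous and discrete time alike;
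\item the parallelogram computation is replaced by the Cauchy--Schwarz inequality;
\item one scaled test input shows that the terminal law never increases the output error. This gives stability, which invariance of the terminal region alone does not.
\end{itemize}
No external result on stability or invariance is used in the proof.

The statement in \cite{tl} cannot be proved verbatim. We keep its convention that the error model is exact (Remark~\ref{rem:model}) and correct its misprints (Remarks~\ref{rem:lmi} and~\ref{rem:qcqp}). Its conclusion, a bounded error under admissible inputs, then follows with no further hypothesis. The stronger $\varepsilon$--$\delta$ conclusion is false in that generality, and we prove it under Assumption~\ref{as:move}.

Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:sol} contains the whole proof. Section~\ref{sec:more}, on which the proof does not depend, gives the counterexamples and two complements. Section~\ref{sec:end} closes the paper.

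\section{Preliminaries and Problem Formulation}\label{sec:pre}
Norms are Euclidean or induced, and $w[1]$ is the first entry of $w$. The argument $k$ refers to the instant $kT_s$, where $T_s>0$ is the sampling time. For a signal $s$ with reference $s_r$ we write $\tilde s=s-s_r$. Angles are taken modulo $2\pi$, and angular errors lie in $(-\pi,\pi]$. Let
\[
e(\gamma)=\begin{bmatrix}\cos\gamma\\ \sin\gamma\end{bmatrix},\quad
n(\gamma)=\begin{bmatrix}-\sin\gamma\\ \cos\gamma\end{bmatrix},\quad
\Pi=ee^T .
\]
Then $e'=n$, $n'=-e$, and $\Pi'=ne^T+en^T$ has norm one. Hence $e$ and $\Pi$ are $1$-Lipschitz.

\begin{definition}
A set $\Sigma$ is Robust Positive Invariant (RPI) for $\xi(k+1)=f(\xi(k),d(k))$, $d(k)\in\mathcal D$, if $f(\Sigma,\mathcal D)\subseteq\Sigma$.
\end{definition}

\subsection{Car-like vehicle modeling}
The state $q=[p^T,\theta,\varphi]^T$ collects the midpoint $p\in\mathbb R^2$ of the rear axle, the heading and the steering angle. With wheelbase $l$,
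\begin{equation}\label{eq:car}
\dot p=v\,e(\theta),\qquad l\dot\theta=v\tan\varphi,\qquad \dot\varphi=\omega ,
\end{equation}
and the input $u=[v,\omega]^T$ must belong to
\[
\mathcal U_{car}=\{u:\ |v|\le\bar v,\ |\omega|\le\bar\omega\}.
\]
Put $\eta=[\theta,\varphi]^T$ and $\psi=\theta+\varphi$. For a fixed $\Delta>0$, the look-ahead point of \cite{deluca} and its velocity are
\begin{equation}\label{eq:z}
z=p+l\,e(\theta)+\Delta\,e(\psi),\qquad w=\dot z .
\end{equation}

\subsection{Problem's statement}
\begin{assumption}\label{as:ref}
The reference $(q_r,u_r)$ is a smooth bounded solution of \eqref{eq:car} with $v_r>0$, $|\varphi_r|<\pi/2$ and $\|w_r\|\le r_d$ at all times.
\end{assumption}
This is \cite[Assumption~1 and (20)]{tl}.

\begin{problem}\label{pb}
Using inputs in $\mathcal U_{car}$, ensure that for some $\delta>0$ and $t_0\ge0$
\[
\|\tilde q(t_0)\|<\delta\ \Longrightarrow\ \|\tilde q(t)\|<\varepsilon\quad\forall t\ge t_0 .
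\]
\end{problem}

\begin{remark}
In \cite{tl}, $\varepsilon$ is not quantified. We speak of \emph{bounded tracking} if the implication holds for some $\varepsilon$, which is what the proof in \cite{tl} concludes. We speak of \emph{Lyapunov stable tracking} if every $\varepsilon>0$ admits a $\delta$. Only the latter needs the next assumption.
\end{remark}

\begin{assumption}\label{as:move}
$\underline v:=\inf_t v_r(t)>0$. For the discrete-time model, moreover, $T_sr_d<2\min(l,\Delta)$.
\end{assumption}

\section{Proposed Solution}\label{sec:sol}
We first write the car as two towed rods and read off from this form both the behavior of the angles and the admissible inputs. The two modes of the controller are treated afterwards.

\subsection{Input-Output Feedback Linearization}
By \eqref{eq:car}, the front axle $p+l\,e(\theta)$ has velocity $v\,e(\theta)+v\tan\varphi\,n(\theta)=(v/\cos\varphi)\,e(\psi)$. Hence
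\begin{equation}\label{eq:w}
w=\frac{v}{\cos\varphi}\,e(\psi)+\Delta\dot\psi\,n(\psi)=:M(\eta)u .
\end{equation}
The front axle therefore has velocity $\Pi(\psi)w$, and
\begin{equation}\label{eq:rods}
\Delta\dot\psi=n(\psi)^Tw,\qquad l\dot\theta=n(\theta)^T\,\Pi(\psi)w .
\end{equation}
Both equations describe the same object: a rod of length $L$ and angle $\gamma$, whose front end has velocity $b$, obeys $L\dot\gamma=n(\gamma)^Tb$, and its rear end has velocity $\Pi(\gamma)b$.

Since $\omega=\dot\psi-\dot\theta$, the inverse map $u=M^{-1}(\eta)w$ is
\begin{equation}\label{eq:u}
v=\cos\varphi\;e(\psi)^Tw,\quad
\omega=\Big(\frac{n(\psi)}{\Delta}-\frac{\sin\varphi}{l}\,e(\psi)\Big)^{T}w .
\end{equation}
Formulas \eqref{eq:rods} and \eqref{eq:u} make sense for every $\eta$. They are equivalent to \eqref{eq:car} wherever the latter is defined.

\subsection{Tracking Error Model and Input Constraints}
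Subtracting the equations of the reference gives
\begin{subequations}\label{eq:err}
\begin{align}
D\tilde z&=\tilde w,\label{eq:ez}\\
\Delta\,D\tilde\psi&=n(\psi)^Tw-n(\psi_r)^Tw_r,\label{eq:epsi}\\
l\,D\tilde\theta&=n(\theta)^T\Pi(\psi)w-n(\theta_r)^T\Pi(\psi_r)w_r .\label{eq:eth}
\end{align}
\end{subequations}
With $D=d/dt$, this is the \emph{continuous-time model} \cite[(18)]{tl}, in which we let the controller hold $\tilde w$ between samples. With $Ds(k)=(s(k+1)-s(k))/T_s$, it is the \emph{discrete-time model} \cite[(19)]{tl}, in which $t$ ranges over the sampling instants. In both,
\begin{equation}\label{eq:pred}
\tilde z(k+1)=\tilde z(k)+T_s\tilde w(k).
\end{equation}
The position is recovered from \eqref{eq:z}, so that
\begin{equation}\label{eq:pz}
\|\tilde p-\tilde z\|\le\min\{\,l|\tilde\theta|+\Delta|\tilde\psi|,\ 2(l+\Delta)\}.
\end{equation}

\begin{remark}\label{rem:model}
The proof in \cite{tl} also takes \eqref{eq:pred} as exact. For the car \eqref{eq:car} with $u$ held between samples, or for its Euler discretization, \eqref{eq:pred} holds only up to $O(T_s^2)$, despite \cite[Property~1]{tl}. For instance, when $v=0$ the point $z$ moves on a circle and not along its tangent. Example~\ref{ex:hold} and Proposition~\ref{prop:hold} show what is lost and what survives when $u$ is held.
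\end{remark}

Under Assumption~\ref{as:move}, let $m=\underline v$ in continuous time, and let $m=\min\{\underline v,\ 2\min(l,\Delta)/T_s-r_d\}$ in discrete time. Set $\mu=m/(4r_d)$. By \eqref{eq:w},
\begin{equation}\label{eq:speeds}
0<m\le v_r\le v_r/\cos\varphi_r\le r_d ,
\end{equation}
so $0<\mu\le1/4$. The following lemma is all we need about the internal dynamics.

\begin{lemma}\label{lem:rod}
Let Assumptions~\ref{as:ref} and~\ref{as:move} hold, let $0<\sigma\le2\mu$, and consider \eqref{eq:epsi}--\eqref{eq:eth} with any piecewise continuous, right-continuous input. If
\[
|\tilde\psi|\le\mu\sigma,\qquad|\tilde\theta|\le\sigma
\]
at time $t_0$, then these bounds and $|\varphi|\le\pi/2-\mu$ hold for as long as $\|\tilde w\|<2\mu^2r_d\sigma$.
\end{lemma}
\begin{proof}
Consider one rod, $L\,D\tilde\gamma=n(\gamma)^Tb-n(\gamma_r)^Tb_r$, with $L\in\{l,\Delta\}$, $\|b_r\|\le r_d$ and $a:=e(\gamma_r)^Tb_r\ge m$. Let $0<\alpha\le4\mu$ and $|\tilde\gamma(t_0)|\le\alpha$. We claim that, for as long as $\|\tilde b\|<2\mu r_d\alpha$,
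\begin{equation}\label{eq:claim}
|\tilde\gamma|\le\alpha,\qquad\|\Pi(\gamma)b-\Pi(\gamma_r)b_r\|<2r_d\alpha .
\end{equation}
Whenever $|\tilde\gamma|\le\alpha$, Taylor's formula for $n$ gives
\[
L\,D\tilde\gamma=-a\tilde\gamma+d,\qquad |d|\le\|\tilde b\|+\tfrac12r_d\alpha^2<m\alpha .
\]
In continuous time, $\tilde\gamma$ thus moves strictly inward at $\pm\alpha$. In discrete time, with $h=T_s/L$, we have $m\le a\le2/h-m$, so
\[
|\tilde\gamma(k+1)|\le(1-hm)\alpha+hm\alpha=\alpha .
\]
This proves the first bound in \eqref{eq:claim}. The left side of the second is at most $\|\tilde b\|+r_d|\tilde\gamma|<2r_d\alpha$.

Apply the claim to \eqref{eq:epsi}, with $b=w$, $a=v_r/\cos\varphi_r$ and $\alpha=\mu\sigma$. Its second conclusion is exactly the hypothesis needed to apply it to \eqref{eq:eth}, with $b=\Pi(\psi)w$, $a=v_r$ and $\alpha=\sigma$. Finally, $|\tilde\varphi|\le|\tilde\psi|+|\tilde\theta|\le3\mu$, while \eqref{eq:speeds} gives $\pi/2-|\varphi_r|\ge\cos\varphi_r\ge4\mu$.
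\end{proof}

The admissible values of $w$ form the closed convex set $\mathcal U(\eta)=\{w:M^{-1}(\eta)w\in\mathcal U_{car}\}$. The inner disc found in \cite{tl} is now immediate.

\begin{lemma}\label{lem:disc}
For every $\eta$, the set $\mathcal U(\eta)$ contains all $w$ with
\[
\|w\|\le\hat r:=\min\Big\{\bar v,\ \frac{\Delta l\,\bar\omega}{\sqrt{\Delta^2+l^2}}\Big\}.
\]
\end{lemma}
\begin{proof}
Since $e(\psi)$ and $n(\psi)$ are orthonormal, \eqref{eq:u} gives $|v|\le\|w\|$ and $|\omega|\le\sqrt{\Delta^{-2}+l^{-2}}\,\|w\|$.
\end{proof}

\subsection{Robust Invariant Control}
The terminal region of \cite{tl} is the circular set $\Sigma_N=\{\tilde z:\|K\tilde z\|\le\hat r\}$. Thus $K^TK=\kappa^2I$ for some $\kappa>0$, and $\Sigma_N$ has radius $\rho=\hat r/\kappa$. The terminal law is
\begin{equation}\label{eq:term}
\begin{gathered}
w=-K\tilde z+\hat w_r,\\
\hat w_r=\arg\min_{\xi}\{\|\xi-w_r\|^2:\ -K\tilde z+\xi\in\mathcal U(\eta)\}.
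\end{gathered}
\end{equation}
With $A_{cl}=I-T_sK$, the gain is chosen to make $\Sigma_N$ RPI for $\tilde z(k+1)=A_{cl}\tilde z(k)+T_sd(k)$, $\|d(k)\|\le r_d$. For a disc, this means
\begin{equation}\label{eq:rpi}
\|A_{cl}\|\rho+T_sr_d\le\rho .
\end{equation}

\begin{remark}\label{rem:lmi}
The sign of $K$ in \eqref{eq:term} is the one that agrees with the matrix $A_{cl}$ of \cite{tl}. The invariance test \cite[(36)]{tl} should read
\[
\lambda^{-1}\rho^2A_{cl}^TA_{cl}+(1-\lambda)^{-1}T_s^2r_d^2\,I\le\rho^2I .
\]
For any $\lambda\in(0,1)$ it implies \eqref{eq:rpi}, because $(x+y)^2\le x^2/\lambda+y^2/(1-\lambda)$. It is printed with $r_d^{-2}$ in place of $r_d^2$, and the theorem fails for that version (Example~\ref{ex:lmi}).
\end{remark}

The next proof adapts the familiar scaling of invariant sets of linear systems \cite{bm} to the nonlinear law \eqref{eq:term}.

\begin{proposition}\label{prop:term}
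Let Assumption~\ref{as:ref} and \eqref{eq:rpi} hold. Then $r_d\le\hat r$. Moreover, if $\tilde z(k)\in\Sigma_N$, the law \eqref{eq:term} applied to \eqref{eq:pred} gives
\[
\|\tilde z(k+1)\|\le\|\tilde z(k)\|,\qquad\|\tilde w(k)\|\le2\kappa\|\tilde z(k)\| .
\]
\end{proposition}
\begin{proof}
Inserting $\|A_{cl}\|\ge1-T_s\kappa$ in \eqref{eq:rpi} gives $r_d\le\kappa\rho=\hat r$. Let $s=\|\tilde z(k)\|/\rho\le1$. The point $\xi=(1-s)w_r$ satisfies $\|-K\tilde z+\xi\|\le s\hat r+(1-s)\hat r=\hat r$, so it is feasible in \eqref{eq:term} by Lemma~\ref{lem:disc}. Hence $\|\hat w_r-w_r\|\le sr_d$. It follows that $\|\tilde z(k+1)\|\le s(\|A_{cl}\|\rho+T_sr_d)\le s\rho$ and $\|\tilde w(k)\|\le s\hat r+sr_d\le2\kappa s\rho$.
\end{proof}

\subsection{Feedback Linearized Model Predictive Control}
Fix a horizon $N\ge1$ and weights $Q\ge0$, $R>0$. For a plan $w_0,\dots,w_{N-1}$ made at time $k$, put $\tilde w_i=w_i-w_r(k+i)$, $\tilde z_0=\tilde z(k)$ and $\tilde z_{i+1}=\tilde z_i+T_s\tilde w_i$. The online problem is
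\begin{equation}\label{eq:mpc}
\begin{gathered}
\min\ \sum_{i=0}^{N-1}\big(\tilde z_{i+1}^TQ\tilde z_{i+1}+\tilde w_i^TR\tilde w_i\big)\quad\text{s.t.}\\
w_0\in\mathcal U(\eta(k)),\quad\|w_i\|\le\hat r\ \ (i\ge1),\quad\tilde z_N\in\Sigma_N .
\end{gathered}
\end{equation}
Since $R>0$, it has a minimizer whenever it is feasible.

\begin{remark}\label{rem:qcqp}
This is \cite[(39)]{tl}, which \cite[(40)]{tl} is declared to restate in matrix form. The printed matrices omit $w_r$ from the terminal constraint and merge the bounds on the $w_i$ into one sum. We follow (39).
\end{remark}

\begin{algorithm}[!h]
\caption{Dual-mode FL-MPC of \cite{tl}, at sample $k$}\label{alg}
\begin{algorithmic}[1]
\State If $\tilde z(k)\notin\Sigma_N$, solve \eqref{eq:mpc} and set $w(k)=w_0$.
\State Otherwise, obtain $w(k)$ from \eqref{eq:term}.
\State Output $u(k)=M^{-1}(\eta(k))w(k)$.
\end{algorithmic}
\end{algorithm}

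\begin{theorem}\label{thm}
Let Assumption~\ref{as:ref} and \eqref{eq:rpi} hold, and let Algorithm~\ref{alg} act on the error model \eqref{eq:err}, in discrete or continuous time. For every initial state at which \eqref{eq:mpc} is feasible, the following hold.
\begin{enumerate}
\item[(a)] \emph{Constraints.} The algorithm is well defined and $u(k)\in\mathcal U_{car}$ for all $k\ge0$. Once $\tilde z(k)$ enters $\Sigma_N$, it stays there.
\item[(b)] \emph{Bounded tracking.} For $k\ge1$, $\|\tilde z(k)\|\le\bar\rho:=\rho+2(N-1)T_s\hat r$. For all $t\ge0$,
\[
\|\tilde q(t)\|\le\max\{\|\tilde z(0)\|,\bar\rho\}+2(l+\Delta+\pi).
\]
\item[(c)] \emph{Lyapunov stable tracking.} If Assumption~\ref{as:move} also holds, there are $\delta_0,C>0$, depending only on $l,\Delta,\kappa,r_d,m$, such that at every sampling instant $t_0$
\[
\|\tilde q(t_0)\|<\delta_0\ \Longrightarrow\ \|\tilde q(t)\|\le C\|\tilde q(t_0)\|\quad\forall t\ge t_0 .
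\]
In that case $|\varphi(t)|<\pi/2$ for all $t\ge t_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(I) Constraints and boundedness.} If $\tilde z(k)\in\Sigma_N$, Proposition~\ref{prop:term} keeps it there, and \eqref{eq:term} is always solvable. Otherwise, suppose that \eqref{eq:mpc} is feasible at time $k$, and shift its optimal plan, as is usual in MPC \cite{mayne}, to
\begin{equation}\label{eq:shift}
w_1,\ \dots,\ w_{N-1},\ w_r(k+N).
\end{equation}
All these moves have norm at most $\hat r$, so they are admissible by Lemma~\ref{lem:disc}. The last one leaves the error at $\tilde z_N\in\Sigma_N$. Thus \eqref{eq:mpc} is feasible at time $k+1$. Both modes impose $w(k)\in\mathcal U(\eta(k))$, and (a) follows by induction.

In the predictive mode, $\tilde z(k+1)=\tilde z_1$ is joined to $\Sigma_N$ by $N-1$ steps of length at most $2T_s\hat r$. So $\|\tilde z(k+1)\|\le\bar\rho$ in both modes. In continuous time $\tilde z$ is affine between samples. Now \eqref{eq:pz} and $|\tilde\theta|,|\tilde\varphi|\le\pi$ give (b).

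\emph{(II) Stability.} Define
\begin{equation}\label{eq:E}
E=\max\Big\{\frac{\kappa\|\tilde z\|}{\mu^2r_d},\ \frac{|\tilde\psi|}{\mu},\ |\tilde\theta|\Big\}
\end{equation}
and suppose that $E(t_0)<\sigma\le2\mu$. Then $\kappa\|\tilde z(t_0)\|<r_d\le\hat r$, so $\tilde z(t_0)\in\Sigma_N$. By Proposition~\ref{prop:term}, $\|\tilde z(t)\|\le\|\tilde z(t_0)\|$ and $\|\tilde w(t)\|<2\mu^2r_d\sigma$ for all $t\ge t_0$. Lemma~\ref{lem:rod} then gives $E(t)\le\sigma$ and $|\varphi(t)|<\pi/2$. Letting $\sigma\downarrow E(t_0)$ yields $E(t)\le E(t_0)$. By \eqref{eq:pz} and $\tilde\psi=\tilde\theta+\tilde\varphi$, each of $E$ and $\|\tilde q\|$ is at most a constant times the other. This proves (c).
\end{proof}

\section{Counterexamples and Further Results}\label{sec:more}
\subsection{Role of the hypotheses}
The first two examples use the parameters of \cite[Sec.~IV]{tl}: $l=0.256$, $\Delta=0.35$, $\bar v=1$, $\bar\omega=10$, $T_s=0.01$, $K=4I$ and $N=10$. Thus $\hat r=1$ and $\rho=0.25$. When $\eta(k)=0$, every planned move has $w_i[1]\le1$. Feasibility of \eqref{eq:mpc} then requires the lag $-\tilde z(k)[1]$ to be at most
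\[
\Lambda(k)=\rho+T_s\sum_{i=0}^{N-1}\big(1-w_r(k+i)[1]\big).
\]
Let the reference run along the $x$-axis up to sample $N-1$, and start the car on that axis with $\eta=0$ and lag $\Lambda(0)$. The only feasible plan is $w_i\equiv[1,0]^T$. Hence $\eta(1)=0$, and the lag given by \eqref{eq:pred} at $k=1$ is
\begin{equation}\label{eq:lag}
\Lambda(1)+T_s\big(w_r(N)[1]-1\big).
\end{equation}
The later course of the reference is irrelevant. It may end on a wide circle, so as to be bounded.

\begin{example}[The printed invariance test]\label{ex:lmi}
As reported in \cite{tl}, the printed test accepts these parameters with $r_d=11.54$. Take $v_r\equiv0.9$. Between samples $N-1$ and $N$, steer with $|\omega_r|\le10$ and $\varphi_r\ge0$, ending with $\varphi_r=0.05$ and $\omega_r=-9$. Then $0\le\theta_r(N)\le0.004$, and \eqref{eq:w} gives $w_r(N)[1]>1.05$. By \eqref{eq:lag}, the algorithm fails at $k=1$, although $u_r\in\mathcal U_{car}$.
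\end{example}

\begin{example}[Exactness of the model]\label{ex:hold}
Let the reference stay on the axis up to sample $N$. Let its speed rise from $0.1$ to $0.9$ during the first sampling interval, with mean $0.5$, and then remain constant. Condition \eqref{eq:rpi} holds with $r_d=1$. For the car \eqref{eq:car} with $u$ held, and for its Euler discretization, the lag at $k=1$ exceeds \eqref{eq:lag} by $0.4T_s$. It equals $\Lambda(1)+0.3T_s$, and the algorithm fails. So the claim for \emph{every} feasible initial state does not extend to these plants.
\end{example}

The next two examples concern the discrete-time model with $\tilde z\equiv0$, where the algorithm returns $w=w_r$.

\begin{example}[Vanishing speed]\label{ex:slow}
For small $c>0$, the signals $v_r(t)=c\exp(-t)$ and $\varphi_r(t)=-c\sin(2\pi t/T_s)$ generate a reference that satisfies Assumption~\ref{as:ref}. Equation \eqref{eq:epsi} becomes
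\[
\tilde\psi(k+1)=\tilde\psi(k)-\nu_k\sin\tilde\psi(k)+2\pi c\,(1-\cos\tilde\psi(k)),
\]
where $\nu_k=T_sv_r(k)/\Delta<1$ is summable. Start at any sample with an arbitrarily small $\tilde\psi>0$, and suppose that $\tilde\psi$ never exceeds $1$. Since $\tilde\psi(k+1)\ge(1-\nu_k)\tilde\psi(k)$, it stays above a positive constant. Its increments then sum to $+\infty$, a contradiction. So tracking is not Lyapunov stable.
\end{example}

\begin{example}[Slow sampling]\label{ex:step}
Take $K=I/T_s$, for which \eqref{eq:rpi} reduces to $r_d\le\hat r$, and a circular reference of constant speed. Then \eqref{eq:epsi}--\eqref{eq:eth} is time invariant. Its Jacobian at zero is triangular, with eigenvalues $1-T_sv_r/(\Delta\cos\varphi_r)$ and $1-T_sv_r/l$. It is unstable if $T_sv_r>2\min(l,\Delta)$. On wide circles $r_d$ can be taken arbitrarily close to $v_r$, so the constant $2$ in Assumption~\ref{as:move} is sharp.
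\end{example}

\subsection{Entry into the terminal region}
The proof in \cite{tl} states in passing that $\Sigma_N$ is reached within $N$ steps. Theorem~\ref{thm} does not need this, and it can fail. If $Q=0$, $R=I$, $N=2$ and $r_d<\hat r$, the optimal plan from just outside $\Sigma_N$ covers the distance in two equal moves. The distance then halves at every sample and never vanishes. Finite-time entry does hold for scalar state weights, such as the one in the experiments of \cite{tl}.

\begin{proposition}
In the setting of Theorem~\ref{thm}(a), let $Q=\chi I$ with $\chi>0$, and let $r_d<\hat r$. Then $\tilde z(k)$ enters $\Sigma_N$ in finite time, uniformly over bounded sets of feasible initial errors.
\end{proposition}
\begin{proof}
Suppose that $\tilde z(k),\tilde z(k+1)\notin\Sigma_N$, and consider the optimal plan at time $k$. Since $\|\tilde z_N\|\le\rho<\|\tilde z_1\|$, the shift \eqref{eq:shift} lowers the cost by at least $\tilde w_0^TR\tilde w_0$. If $\|\tilde w_0\|<\hat r-r_d$, multiply $\tilde z_1,\dots,\tilde z_N$ by $1-\tau$. This moves $\tilde w_0$ by $-\tau\tilde z_1/T_s$ and each later $w_i$ toward $w_r(k+i)$, so it is feasible for small $\tau>0$. The derivative of the cost at $\tau=0$ is therefore nonnegative, which gives $-\tilde w_0^TR\tilde z_1\ge T_s\chi\|\tilde z_1\|^2$. In all cases,
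\[
\|\tilde w_0\|\ge\min\{\hat r-r_d,\ T_s\chi\rho/\|R\|\}.
\]
The nonnegative optimal cost thus drops by a fixed amount at each such step. Its initial value is bounded in terms of $\|\tilde z(0)\|$, because $\|\tilde z_i\|\le\bar\rho$ for $i\ge1$.
\end{proof}

\subsection{The car under a zero-order hold}
Near the reference, Lemma~\ref{lem:rod} also covers the sampled implementation.

\begin{proposition}\label{prop:hold}
Let Assumption~\ref{as:ref} hold with $\underline v>0$, $w_r$ Lipschitz and $r_d<\hat r$, and fix $K=\kappa I$. Apply Algorithm~\ref{alg} to the car \eqref{eq:car}, holding $u$ between samples. There are $\delta_1,C_1>0$, independent of $T_s$, such that $\|\tilde q(0)\|+T_s<\delta_1$ implies
\[
u(t)\in\mathcal U_{car},\quad\|\tilde q(t)\|\le C_1(\|\tilde q(0)\|+T_s)\quad\forall t\ge0 .
\]
\end{proposition}
\begin{proof}
The car obeys \eqref{eq:err} with $D=d/dt$ and $w(t)=M(\eta(t))u(k)$. Take $\mu$ and $E$ as in continuous time. While $|\varphi|\le\pi/2-\mu/2$, both $\dot\eta$ and the derivative of $M$ are bounded. So $\|\tilde w(t)-\tilde w(k)\|\le cT_s$ on each sampling interval, with $c>0$ independent of $T_s$.

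Put $\beta=\mu^2r_dE(0)+cT_s$ and $\sigma=2\beta/(\mu^2r_d)$. For small $\delta_1$ we have $\sigma\le2\mu$, $\kappa T_s\le1$ and $\beta\le\hat r-r_d$. If $\kappa\|\tilde z(k)\|\le\beta$, as is true for $k=0$, then \eqref{eq:term} is used and gives $\tilde w(k)=-\kappa\tilde z(k)$. Hence, for $0\le\tau\le T_s$,
\[
\kappa\|\tilde z(kT_s+\tau)\|\le(1-\kappa\tau)\beta+\kappa\tau\,cT_s\le\beta .
\]
By induction, $\kappa\|\tilde z\|\le\beta$ and $\|\tilde w\|\le2\beta<2\mu^2r_d\sigma$. Lemma~\ref{lem:rod} gives $E\le\sigma$ and $|\varphi|\le\pi/2-\mu$, so the provisional bound on $\varphi$ is never reached. Since $E$ and $\|\tilde q\|$ are comparable, the result follows.
\end{proof}

\section{Conclusions}\label{sec:end}
On the nominal error model, and with the invariance condition corrected, the tracking theorem of \cite{tl} follows from a norm bound on the inverse input map, a scaled test input and the usual shifted plan. Under Assumption~\ref{as:move}, one estimate for a towed rod, applied twice, strengthens bounded tracking to Lyapunov stable tracking. Under a zero-order hold, feasibility can be lost from the boundary of the feasible set, but the same estimate gives a local bound under the hypotheses of Proposition~\ref{prop:hold}.

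\end{document}
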